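# Multiple effects low-rank model with value-dependent missingness in every row and column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robin, Klopp and Moulines bounded the error of a convex estimator of a low-rank matrix plus sparse effects, for known exponential families and entries missing completely at random. We prove that their rate is still attainable when the value $y$ in cell $(i,j)$ is observed with probability $\rho_{ij}\psi_i(y)\phi_j(y)$, with all three factors and the exponential families unknown. The column functions need no smoothness. The logarithms of the row functions need only be Lipschitz or, under almost uniform sampling, of bounded variation. The estimator solves a convex program and recovers the signal up to row and column shifts, which are not identifiable. We also prove that the rate is lost when the row functions are too rough.

## 1 Introduction

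Tables that mix numeric, binary and count variables are rarely complete, and their gaps are seldom accidental. In proteomics, a weak signal is recorded less often than a strong one, and the detection curve changes with both the sample and the protein. In surveys and rating systems, the reluctance to report an extreme value varies with the respondent and with the question. The observed entries are then a biased sample, with a different bias in each row and each column.

Low-rank methods for mixed tables go back to Collins et al. [2001] and were systematized by Udell et al. [2016]. Robin, Klopp and Moulines [2018] added sparse effects and proved error bounds; see also Robin et al. [2018, 2020]. In their model, the entries of $W\in\mathbb R^{m_1\times m_2}$ are independent with densities

$$y\mapsto h_j(y)\exp\{yX^0_{ij}-g_j(X^0_{ij})\},\tag{1}$$

where

$$X^0=\mathsf f_U(\alpha^0)+L^0,\qquad \mathsf f_U(\alpha)=\sum_{k=1}^N\alpha_kU_k.\tag{2}$$

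The matrices $U_k$ are known, $\alpha^0$ has $s$ non-zero coordinates, and $L^0$ has rank at most $r$. One observes a mask $\Omega=(\omega_{ij})$ and $Y=W\odot\Omega$. Their main theorem states that, up to logarithmic factors,

$$\|\hat L-L^0\|_F^2\lesssim \frac{r\beta}{p^2}+\frac{su}{p},\qquad \|\mathsf f_U(\hat\alpha-\alpha^0)\|_F^2\lesssim\frac{su}{p}.\tag{3}$$

Here $p$ bounds the observation probabilities from below, $\beta$ bounds their row and column sums, and $u=\max_k\|U_k\|_1$.

This theorem needs the $g_j$ to be known and $\Omega$ to be independent of $W$. The second condition matters. If the entries are Gaussian with unit variance and a value $y$ is kept with probability $e^{-y^2/2}$, the observed entries have mean $X^0_{ij}/2$. We study the mechanism

$$\mathbb P(\omega_{ij}=1\mid W_{ij}=y)=\rho_{ij}\,\psi_i(y)\,\phi_j(y),\tag{4}$$

with $\rho_{ij},\psi_i,\phi_j,h_j,g_j$ all unknown. As a function of row, column and value, the logarithm of (4) contains every two-way interaction. Only the three-way interaction is excluded, and Section 2 shows that it could hide $X^0$ entirely.

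Much work on informative missingness ties the mask to latent structure, as in Ma and Chen [2019] and Chen et al. [2026]. Bhattacharya and Chatterjee [2022] prove consistency when the observation probability is one unknown function of the signal entry. Sportisse et al. [2020] fit parametric mechanisms that depend on the missing value. Jin et al. [2022] treat value-dependent missingness in a low-rank plus sparse model with the help of covariates.

The closest work is Li et al. [2024]. They obtain a near-optimal completion rate, up to a shift and a scaling, under the mechanism $\rho_{ij}\phi(y)$, with a single unknown function for the whole table. They eliminate $\phi$ by conditioning on pairs of values, an idea of Kalbfleisch [1978] and Liang and Qin [2000]. Under (4), a pair within a column leaves the row functions in the likelihood, and a pair within a row leaves the column functions.

Our main contribution is a convex estimator that keeps the rate (3) under (4), with $m_1+m_2$ unknown functions. To our knowledge, no such guarantee was available. We bin the values into $K$ classes, which creates of order $K(m_1+m_2)$ incidental parameters in the sense of Neyman and Scott [1948]. Under uniform sampling, counting these parameters in the usual way adds $K(m_1+m_2)/p+m_1m_2/K^2$ to the error. For bounded rank this loses a factor $\{p(m_1\wedge m_2)\}^{1/3}$ at best. We show that the incidental parameters act only at second order, which removes the loss. We also reduce $su/p$ to essentially $su+s/p$, and prove that some regularity in (4) is necessary.

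Undersmoothing a sieve to protect the parameter of interest is classical [Donald and Newey, 1994]. So is the use of graph connectivity to control two-way fixed effects [Jochmans and Weidner, 2019]. The outline of our proof follows the restricted strong convexity method of Negahban and Wainwright [2012] and Klopp [2014].

Section 2 gives the assumptions, the estimator and the bounds. Section 3 treats three examples. Section 4 proves the theorems, and the appendices prove the lemmas. Our notation is as follows.

- $M=m_1\vee m_2$, $m=m_1\wedge m_2$, $d=m_1+m_2$, $\ell=\log(N+d)$ and $[\![n]\!]=\{1,\dots,n\}$.
- $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.
- For a set $E$ of cells, $\|A\|_E^2=\sum_{e\in E}A_e^2$. A vector indexed by $E$ is identified with a matrix that vanishes outside $E$.
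- $r=1\vee\operatorname{rank}(L^0)$, $\mathcal I=\operatorname{supp}(\alpha^0)$, $s=|\mathcal I|$ and $\pi_{ij}=\mathbb P(\omega_{ij}=1)$.
- $c,C,C_0$ are positive constants that depend only on the numbers $a$, $æ$, $\Gamma$ below. The values of $c$ and $C$ may change from line to line.

## 2 Assumptions and main results

The first two assumptions concern the whole table.

**H1.** *We have $\|L^0\|_\infty\le a$, $\|\alpha^0\|_\infty\le a$, $\|U_k\|_\infty\le1$ for all $k$, and $\sum_k|(U_k)_{ij}|\le æ$ for all $(i,j)$.*

**H2.** *The pairs $(W_{ij},\omega_{ij})$ are independent and $0<p\le\pi_{ij}\le\bar\pi\le 1$. The row and column sums of $(\pi_{ij})$ are at most $\beta$.*

The analyst divides the columns into sets $J_0,J_1,\dots,J_T$. The set $J_0$, possibly empty, holds the columns for which the assumptions behind (3) are trusted. We call $J_1,\dots,J_T$ *blocks*, and we allow $T=0$. Fix $\Gamma\ge1$.

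**H3.** *For $j\in J_0$, $\omega_{ij}$ is independent of $W_{ij}$, the function $g_j$ is known, and $1/\Gamma\le g_j''(x)\le\Gamma$ for $|x|\le(1+æ)a+1/\Gamma$.*

A block is *numeric* if its densities (1) are taken with respect to Lebesgue measure, and its *window* is then $[0,2)$. It is *discrete* if they are taken with respect to counting measure on the integers, and its window is then $\{0,1\}$.

**H4.** *Each block is numeric or discrete and has at least $m_2/\Gamma$ columns. It satisfies (4), with functions $\psi_i$ that may depend on the block. In each of its cells, the density of $W_{ij}$ given $\omega_{ij}=1$ lies between $1/\Gamma$ and $\Gamma$ on the window.*

The density condition holds for Gaussian, binomial and Poisson columns with bounded parameters, provided $\psi_i\phi_j$ exceeds a fixed fraction of its supremum on the window. The position of the window is immaterial, since translating a block preserves (1) and (4). Some common range of values is needed: if column $j$ were supported on $\{2j,2j+1\}$, then $\psi_i$ could absorb the whole $i$-th row of $X^0$.

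**H5.** *One of the following holds.*

*(a) In every numeric block, each $\log\psi_i$ is $\Gamma$-Lipschitz on $[0,2)$.*

*(b) In every numeric block, each $\log\psi_i$ has total variation at most $\Gamma$ on $[0,2)$. Moreover, $\bar\pi\le\Gamma p$.*

Case (b) covers monotone detection curves with jumps at unknown places. No smoothness is asked of $\phi_j$ or $h_j$.

To see what can be estimated, take Bernoulli columns, a small $p$, and

$$\mathbb P(\omega_{ij}=1\mid W_{ij}=y)=\tfrac p2\,(1+e^{X^0_{ij}})\,e^{-yX^0_{ij}}.$$

The law of the data then does not depend on $X^0$, so three-way interactions cannot be allowed in general. If $X^0_{ij}=x_i+x'_j$, this mechanism has the form (4). Row and column shifts within a block are therefore not identifiable.

We accordingly write $A^\circ$ for the matrix obtained from $A$ by centering the rows and columns of each block, leaving $J_0$ unchanged. This map is an orthogonal projection, and $\|A^\circ\|_\infty\le4\|A\|_\infty$. It has the form $A\Pi_0+\Pi_1A\Pi_2$, so it at most doubles the rank. Our target is $L^\star=(L^0)^\circ$. It equals $L^0$ when $T=0$, and also when $L^0$ obeys the usual zero-sum constraints of an interaction in each block.

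We now construct the estimator. Let

$$K=\big\lceil\sqrt{pm/\ell}\,\big\rceil .$$

Let $E$ consist of the observed cells of $J_0$, together with the observed cells of the blocks whose value lies in the window. Each $e\in E$ receives a response $t_e$ and, in the blocks, a label $Z_e\in[\![K]\!]$.

- In $J_0$, $t_e=Y_e$.
- In a numeric block, $t_e=\lfloor Y_e\rfloor$ and $Z_e=1+\lfloor K(Y_e-t_e)\rfloor$.
- In a discrete block, $t_e=Y_e$ and $Z_e$ is drawn uniformly and independently.

A *stratum* is a pair $\sigma=(\tau,z)$ of a block index and a label. Let $\mathcal V\subset\mathbb R^E$ be the space of vectors that vanish on $J_0$ and have the form $\nu_{ij}=\mathsf a_{\sigma i}+\mathsf b_{\sigma j}$ on the cells of each stratum $\sigma$.

Let $G(x)=\log(1+e^x)$ for $|x|\le2\log\Gamma$, continued on both sides by its second-order Taylor polynomial. Then $c\le G''\le1/4$ on $\mathbb R$, and $G''$ is Lipschitz. Put $G_e=g_j$ for $e=(i,j)$ with $j\in J_0$, and $G_e=G$ otherwise. With $\mathcal L(\theta)=\sum_{e\in E}\{G_e(\theta_e)-t_e\theta_e\}$, define

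$$(\hat L,\hat\alpha,\hat\nu)\in\operatorname{argmin}\big\{\mathcal L(L+\mathsf f_U(\alpha)+\nu)+\lambda_1\|L\|_*+\lambda_2\|\alpha\|_1\big\}.\tag{5}$$

The minimum is over $L\in\{A^\circ:\|A\|_\infty\le a\}$, $\|\alpha\|_\infty\le a$ and $\nu\in\mathcal V$. This is a convex program of polynomial size. For $T=0$ it is the program of Robin, Klopp and Moulines.

**Upper bounds.** Write $\Delta L=\hat L-L^\star$, $\Delta\alpha=\hat\alpha-\alpha^0$ and $\Delta X=\Delta L+\mathsf f_U(\Delta\alpha)^\circ$. Set

$$\lambda_1^*=\sqrt{\beta\ell},\qquad \lambda_2^*=\sqrt{\bar\pi u\ell}+\ell .$$

Theorem 1 holds for all sufficiently large penalties. Theorem 2 follows by choosing them.

**Theorem 1.** *There are constants $c,C,C_0$ with the following property. Assume H1–5, $pm\ge C_0\ell$, $\lambda_1\ge C_0\lambda_1^*$ and $\lambda_2\ge C_0\lambda_2^*$. Then, with probability at least $1-d^{-1}$,*

$$cp\|\Delta X\|_F^2+\frac{\lambda_1}{2}\|\Delta L\|_*+\frac{\lambda_2}{2}\|\Delta\alpha\|_1\le4\lambda_1\sqrt r\,\|\Delta L\|_F+2\lambda_2\|\Delta\alpha_{\mathcal I}\|_1+C\,\frac{\beta\ell}{p}.\tag{6}$$

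*Proof.* See Section 4.1. □

**Theorem 2.** *Assume H1–5 and let $\lambda_1=C_0\lambda_1^*$. Each of the following holds with probability at least $1-d^{-1}$.*

*(i) If $\lambda_2=C_0(\lambda_2^*+pu)$, then*

$$\|\Delta L\|_F^2+\|\mathsf f_U(\Delta\alpha)\|_F^2\le C\Big\{\frac{r\beta\ell}{p^2}+su+\frac{s\lambda_2^*}{p}\Big\}.\tag{7}$$

*(ii) Let $\kappa>0$ and $\Lambda^2=r(\lambda_1^*)^2+s(\lambda_2^*)^2/\kappa^2$. Suppose that, for all $\alpha\in\mathbb R^N$,*

$$\|\mathsf f_U(\alpha)^\circ\|_F\ge\kappa\|\alpha\|_2,\qquad\|\mathsf f_U(\alpha)^\circ\|\le\frac{\lambda_1^*}{20\Lambda}\,\|\mathsf f_U(\alpha)^\circ\|_F .$$

*If $\lambda_2=C_0\lambda_2^*$, then $\|\Delta L\|_F^2+\kappa^2\|\Delta\alpha\|_2^2\le C\Lambda^2/p^2$.*

*Proof.* See Section 4.2. □

For $u\ge1$, the right side of (7) is at most $C\ell(r\beta/p^2+su/p)$. Thus the case $T=0$ recovers the first bound in (3), and the unknown functions cost nothing in the rate when $T\ge1$. The second bound in (3) is already met by the zero vector under any mechanism, because $\|\mathsf f_U(\alpha^0)\|_F^2\le æa^2su$. Part (ii) gives an informative bound on the effects when the dictionary is far from low-rank.

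Under almost uniform sampling, $\bar\pi\le\Gamma p$, we can take $\beta=\Gamma pM$, and (7) becomes

$$\|\Delta L\|_F^2\le C\Big\{\frac{(rM+s)\ell}{p}+su\Big\}.\tag{8}$$

If also $\kappa^2\asymp u$ and $pu\ge\ell$, part (ii) gives the same bound without the term $su$.

**Lower bounds.** Suppose $m_1,m_2\ge16$ are even, all columns form one numeric block of Gaussian variables with unit variance, and $\alpha^0=0$. Let $\Gamma$ exceed a large absolute constant. The first result adapts a standard construction [Koltchinskii et al., 2011] to centered matrices. It shows that the leading term of (8) is optimal up to $\ell$, even without selection bias.

**Theorem 3.** *Let $\Omega$ be independent of $W$, with $\pi_{ij}=p$, and let $1\le r\le pm/2$. Then*

$$\inf_{\hat L}\ \sup_{\operatorname{rank}(L^0)\le r,\ \|L^0\|_\infty\le a}\mathbb P\big(\|\hat L-L^\star\|_F^2\ge c\,rM/p\big)\ge c .$$

*Proof.* See Section 4.3. □

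The second result shows that H5 cannot be removed.

**Theorem 4.** *Let $\varsigma\in[0,1]$, $p=1/20$, $\bar\pi=1$ and $\beta=M$. Consider all laws with $\operatorname{rank}(L^0)\le1$ that satisfy H1–4 and $|\log\psi_i(y)-\log\psi_i(y')|\le\Gamma|y-y'|^\varsigma$ for distinct $y,y'\in[0,2)$. Over these laws,*

$$\inf_{\hat L}\ \sup\ \mathbb P\big(\|\hat L-L^\star\|_F^2\ge c\,(m_1m_2)^{1-4\varsigma}\big)\ge2/5 .$$

*Proof.* See Section 4.4. □

For $\varsigma=0$, the error per entry cannot tend to zero. For square tables, the rate (8) fails whenever $\varsigma<1/8$. We leave the exponents in $[1/8,1)$ open. We also do not claim that $r\beta/p^2$ is optimal for strongly non-uniform sampling, and our tuning uses $p,\bar\pi,\beta,a$ and $\Gamma$.

## 3 Examples

We revisit the three examples of Robin, Klopp and Moulines, with almost uniform sampling and a single block containing all columns.

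**Multilevel model.** Each $U_k$ is the indicator of one group of rows in one column, so $u=n_{\max}$, the largest group size. The term $su$ in (8) cannot be avoided. Suppose two groups have size $u$, and $s\le2m_2$ is a multiple of four. Place coefficients $\pm a$ in a checkerboard pattern on these two groups and on $s/2$ columns. The resulting matrix $D=\mathsf f_U(\alpha)$ is centered, has rank one, and satisfies $\|D\|_F^2=a^2su$. The parameters $(L^0,\alpha^0)=(D,0)$ and $(0,\alpha)$ give the same data.

**Log-linear model.** The entries are counts and the dictionary holds row and column effects. Under (4), each species and each site has its own arbitrary curve of detection against abundance, subject to H4. Here $\mathsf f_U(\alpha)^\circ=0$. We may therefore apply Theorem 2 with $s=0$ and with $X^0$ in place of $L^0$, since $X^0$ has rank at most $r+2$ and entries bounded by $3a$.

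**Robust matrix completion.** The dictionary is the canonical basis, as in Klopp et al. [2017], and $u=1$.

| Model | Bound (3), mask independent of the values | Theorem 2, mechanism (4) |
|---|---|---|
| Multilevel | $rM/p+sn_{\max}/p$ | $rM/p+sn_{\max}+s/p$ |
| Log-linear | $rM/p+sM/p$ | $rM/p$ |
| Robust completion | $rM/p+s/p$ | $rM/p+s/p$ |

*Figure 1: Squared error, up to logarithmic factors, for $L^0$ (middle column) and for $L^\star$ (right column).*

## 4 Proofs

### 4.1 Proof of Theorem 1

We compare the estimator with a feasible point whose nuisance parameters have already been fitted to the noise. At that point the gradient is almost orthogonal to $\mathcal V$, so the dimension of $\mathcal V$ does not enter at first order.

In this subsection and the appendices, $c$ and $C$ do not depend on $C_0$, which is fixed last. An event holds *with high probability* (w.h.p.) if, for any fixed $v_0$, its probability is at least $1-e^{-v_0\ell}$ once the constants are large enough. Finite intersections preserve this property.

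Put $\Phi=\beta\ell/p$ and $b=8(1+æ)a$. Since $\beta\ge pM$, we have $\Phi\ge M\ell$ and $\beta\ge\ell$. For a matrix $\Xi$ and $R\ge0$, define

$$\mathsf D(\Xi)=\max\Big\{\frac{\|\Xi\|}{\lambda_1^*},\ \max_k\frac{|\langle\Xi,U_k^\circ\rangle|}{\lambda_2^*}\Big\},$$

$$\mathcal C(R)=\big\{A=L+\mathsf f_U(\alpha)^\circ:\ L=L^\circ,\ \|A\|_\infty\le b,\ \lambda_1^*\|L\|_*+\lambda_2^*\|\alpha\|_1\le R\big\}.$$

Then $|\langle\Xi,A\rangle|\le R\,\mathsf D(\Xi)$ for $A\in\mathcal C(R)$. Note that $\|U_k^\circ\|_F^2\le u$ and $\|U_k^\circ\|_\infty\le4$.

**Lemma 1.** *Let $\Xi$ have independent centered entries with $\mathbb E|\Xi_{ij}|^k\le k!\,C^k\pi_{ij}$ for all $k\ge2$. Then $\mathsf D(\Xi)$ is bounded by a constant, both w.h.p. and in expectation.*

*Proof.* See Appendix A. □

For a cell in a block, let $q_{ijz}$ be the probability that it belongs to $E$ and has label $z$. By H4,

$$\frac{2\pi_{ij}}{\Gamma K}\le q_{ijz}\le\frac{2\Gamma\pi_{ij}}{K}.\tag{9}$$

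For the analysis only, we thin $E$ to a uniform sample $E'$. Let $p'=p/\Gamma$ and $q=p'/K$. Independently, keep a cell of $E$ in $J_0$ with probability $p'/\pi_{ij}$, and a cell with label $z$ with probability $q/q_{ijz}$.

Each cell then belongs to $E'$ independently with probability $p'$. The part $E'_\sigma$ in stratum $\sigma=(\tau,z)$ is a Bernoulli($q$) subset of $[\![m_1]\!]\times J_\tau$. Its expected row and column counts are $n_\sigma=q|J_\tau|$ and $n'=qm_1$. Both are at least $n=qm/\Gamma$, and the choice of $K$ gives

$$n\ge c\sqrt{C_0}\,\ell,\qquad K\ell\le Cn.\tag{10}$$

**Lemma 2.** *The following hold w.h.p.*

*(i) Every row and column of $E$ has at most $C\beta$ cells, and $\|U_k^\circ\|_E^2\le C(\bar\pi u+\ell)$ for all $k$.*

*(ii) In every stratum, each row of $E'_\sigma$ has at most $2n_\sigma$ cells and each column at most $2n'$. Moreover, every matrix $B_{ij}=\mathsf a_i+\mathsf b_j$ on $[\![m_1]\!]\times J_\tau$, written with $\sum_j\mathsf b_j=0$, satisfies*

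$$\|B\|^2_{E'_\sigma}\ge\frac q2\|B\|_F^2=\frac12\big(n_\sigma\|\mathsf a\|_2^2+n'\|\mathsf b\|_2^2\big).\tag{11}$$

*Proof.* See Appendix A. □

The next lemma shows that minimizing over $\mathcal V$ does not destroy the curvature. Its remainder does not involve $\dim\mathcal V$.

**Lemma 3.** *W.h.p., for all $R\ge0$, $A\in\mathcal C(R)$ and $\nu\in\mathcal V$,*

$$p\|A\|_F^2+\|\nu\|_{E'}^2\le C\big(\|A+\nu\|_E^2+R+\ell\big).$$

*Proof.* See Appendix B. □

Given $E$ and the labels, the responses in the blocks are independent Bernoulli variables. By H4, their log-odds $\vartheta_e$ lie in $[-2\log\Gamma,2\log\Gamma]$. Put $\vartheta_e=X^0_e$ on $J_0$. The variables $\xi_e=t_e-G_e'(\vartheta_e)$ are then conditionally independent and centered. The last two lemmas control the binning error and the noise.

**Lemma 4.** *There is $\bar\theta\in X^0|_E+\mathcal V$, depending on the data only through $E$ and the labels, with the following property. Let $\mu_e=G_e'(\vartheta_e)-G_e'(\bar\theta_e)$. W.h.p., for all $R\ge0$, $A\in\mathcal C(R)$ and $\nu\in\mathcal V$,*

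$$|\langle\mu,A+\nu\rangle|\le C\sqrt\Phi\,\big(\|A+\nu\|_E+\sqrt p\,\|A\|_F+\|\nu\|_{E'}\big)+CR.$$

*Proof.* See Appendix C. □

**Lemma 5.** *Let $H=\operatorname{diag}(G_e''(\bar\theta_e))$, and let $\nu^*\in\mathcal V$ be the vector for which $\xi-H\nu^*$ is orthogonal to $\mathcal V$. W.h.p.,*

$$\mathsf D(\xi-H\nu^*)\le C,\qquad\sum_{e\in E}(\nu_e^*)^4\le CM\ell .$$

*Proof.* See Appendix D. □

We work on the intersection of these events. Let $\theta^*=\bar\theta+\nu^*$. For every matrix $A$, the restriction of $A-A^\circ$ to $E$ belongs to $\mathcal V$. Hence $\theta^*$ is the argument of $\mathcal L$ in (5) at a feasible point $(L^\star,\alpha^0,\nu)$. For the same reason, if $\hat\theta$ is the argument at the minimizer, then $\Delta\theta=\hat\theta-\theta^*$ belongs to $\Delta X|_E+\mathcal V$. Also, $\Delta X\in\mathcal C(R)$ for

$$R=\lambda_1^*\|\Delta L\|_*+\lambda_2^*\|\Delta\alpha\|_1 .$$

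On $J_0$, both $\hat\theta$ and $\theta^*$ are bounded by $(1+æ)a$. Optimality, H3 and the strong convexity of $G$ therefore give

$$c\|\Delta\theta\|_E^2\le\langle-\nabla\mathcal L(\theta^*),\Delta\theta\rangle+\mathsf{Pen},\tag{12}$$

where $\mathsf{Pen}=\lambda_1(\|L^\star\|_*-\|\hat L\|_*)+\lambda_2(\|\alpha^0\|_1-\|\hat\alpha\|_1)$.

Since $G''$ is Lipschitz and $\nu^*$ vanishes on $J_0$, Taylor's formula yields

$$-\nabla\mathcal L(\theta^*)=(\xi-H\nu^*)+\mu+\zeta,\qquad|\zeta_e|\le C(\nu_e^*)^2 .$$

The first term is orthogonal to $\mathcal V$, so its inner product with $\Delta\theta$ equals its inner product with $\Delta X$. By Lemma 5 this is at most $CR$, and also $\|\zeta\|_E^2\le C\Phi$. Bounding the contribution of $\mu$ with Lemmas 4 and 3, we obtain

$$\langle-\nabla\mathcal L(\theta^*),\Delta\theta\rangle\le CR+C\sqrt\Phi\,\big(\|\Delta\theta\|_E^2+R+\ell\big)^{1/2}.$$

We insert this in (12) and absorb the square root by Young's inequality. A second use of Lemma 3 gives a constant $C_1$ such that

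$$cp\|\Delta X\|_F^2\le C_1(R+\Phi)+\mathsf{Pen}.\tag{13}$$

It remains to bound $\mathsf{Pen}$. Write $\Delta L=B_1+B_2$, where $B_2$ is obtained by projecting $\Delta L$, on both sides, onto the orthogonal complements of the singular spaces of $L^\star$. Then $\|L^\star+B_2\|_*=\|L^\star\|_*+\|B_2\|_*$, $\operatorname{rank}(B_1)\le4r$ and $\|B_1\|_F\le\|\Delta L\|_F$. Consequently,

$$\|L^\star\|_*-\|\hat L\|_*\le\|B_1\|_*-\|B_2\|_*\le4\sqrt r\,\|\Delta L\|_F-\|\Delta L\|_* .$$

Similarly, $\|\alpha^0\|_1-\|\hat\alpha\|_1\le2\|\Delta\alpha_{\mathcal I}\|_1-\|\Delta\alpha\|_1$. Taking $C_0\ge2C_1$ in (13) proves (6). □

### 4.2 Proof of Theorem 2

If $pm<C_0\ell$, the constraints bound every squared error in the theorem by $Cm_1m_2\le CM\ell/p\le Cr\beta\ell/p^2$. We may therefore assume (6).

(i) Let $D=\mathsf f_U(\Delta\alpha)$. We have $\|D\|_F^2\le\|D\|_\infty\|D\|_1\le2æau\|\Delta\alpha\|_1$, so $\lambda_2\|\Delta\alpha\|_1\ge cp\|D\|_F^2$. Put $x=\|\Delta X\|_F+\|D\|_F$, which bounds $\|\Delta L\|_F$. Since $\|\Delta\alpha_{\mathcal I}\|_1\le2as$, (6) gives

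$$cpx^2\le4\lambda_1\sqrt r\,x+4as\lambda_2+C\Phi .$$

Solving for $x$ proves (7).

(ii) Now let $D=\mathsf f_U(\Delta\alpha)^\circ$. From $\|D\|_F^2=\langle\Delta X-\Delta L,D\rangle$ we get

$$\|D\|_F\le\|\Delta X\|_F+\frac{\lambda_1^*}{20\Lambda}\|\Delta L\|_* .\tag{14}$$

Since $\|\Delta\alpha_{\mathcal I}\|_1\le\sqrt s\,\|D\|_F/\kappa$, the first two terms on the right of (6) sum to at most

$$5C_0\Lambda\big(\|\Delta X\|_F+\|D\|_F\big)\le10C_0\Lambda\|\Delta X\|_F+\frac{\lambda_1}{4}\|\Delta L\|_* .$$

As $\Phi\le\Lambda^2/p$, it follows that $\|\Delta X\|_F\le C\Lambda/p$ and $\lambda_1\|\Delta L\|_*\le C\Lambda^2/p$. By (14), $\|D\|_F\le C\Lambda/p$, which gives the claim. □

### 4.3 Proof of Theorem 3

This setting is invariant under transposition, so assume $m_1=M$. The Varshamov–Gilbert bound [Tsybakov, 2009, Lemma 2.9] gives at least $2^{rM/16}+1$ binary $(M/2)\times r$ matrices, including zero, at pairwise Hamming distance at least $rM/16$.

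Repeat each matrix $\lfloor m/(2r)\rfloor$ times horizontally, pad with zeros to $m/2$ columns, and multiply by $\eta\sqrt{r/(pm)}$, where $\eta=a\wedge(1/20)$. Then take the Kronecker product with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

The resulting matrices are centered, have rank at most $r$, and are bounded by $a$. Their squared distances are at least $\eta^2rM/(16p)$. Their Kullback–Leibler divergences from the null law are $p\|L\|_F^2/2\le\eta^2rM/2$, which is less than $\frac1{16}\log2^{rM/16}$. The claim follows from Tsybakov [2009, Theorem 2.5]. □

### 4.4 Proof of Theorem 4

We use two correlated oscillating nuisance functions, as in the lower bounds of Robins et al. [2009]. Let $Q=10(m_1m_2)^2$, let $(\epsilon_l)_{l\in\mathbb Z}$ be independent random signs, and set

$$\epsilon(y)=\sum_l\epsilon_l\cos\Big(\frac\pi2(Qy-l)\Big)\mathbf 1\{|Qy-l|<1\}.$$

Then $\mathbb E\epsilon(y)=0$, $\mathbb E\epsilon(y)^2=1$ and $|\epsilon|\le\sqrt2$. The function $\epsilon$ is $\pi Q$-Lipschitz, and its values at points at least $2/Q$ apart are independent.

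Fix sign vectors $x\in\{\pm1\}^{m_1}$ and $x'\in\{\pm1\}^{m_2}$ with zero sums. Let $\delta=Q^{-\varsigma}/4$ and $\theta=(a\wedge1)\delta/8$. Under the alternative, take $L^0_{ij}=\theta x_ix_j'$, $\rho_{ij}=1/2$ and

$$\psi_i(y)=1+\delta x_i\epsilon(y),\qquad
\phi_j(y)=e^{\theta^2/2}\big\{\cosh(\theta y)-\delta^{-1}x_j'\,\epsilon(y)\sinh(\theta y)\big\}\mathbf 1_{[0,2)}(y).$$

Under the null, take $L^0=0$, $\rho_{ij}=1/2$, $\psi_i=1$ and $\phi_j=\mathbf 1_{[0,2)}$.

All these functions lie in $[0.64,1.37]$ on the window, which has probability at least $0.4$. So (4) defines probabilities, and H1–4 hold. The Hölder condition holds because $\delta|\epsilon(y)-\epsilon(y')|\le\pi\delta\min\{1,Q|y-y'|\}\le|y-y'|^\varsigma$.

Averaging over the signs gives

$$\mathbb E[\psi_i(y)\phi_j(y)]=e^{\theta^2/2-yL^0_{ij}}\,\mathbf 1_{[0,2)}(y).$$

This factor cancels the Gaussian likelihood ratio. Hence, if the cells were observed independently with the averaged probabilities, the data would follow the null law exactly.

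Under the mixture over the signs, this is the conditional law of $\Omega$ given $W$ whenever all the $W_{ij}$ are at least $2/Q$ apart. That event fails with probability at most $(m_1m_2)^2/Q=1/10$. The mixture is thus within total variation distance $1/10$ of the null.

The two targets are at squared distance $\theta^2m_1m_2\ge c(m_1m_2)^{1-4\varsigma}$. Any estimator therefore misses its target by at least half the distance with probability at least $9/20$, either under the null or under some component of the mixture. □

## A Proofs of Lemmas 1 and 2

We use three results of Tropp [2012, Theorems 6.2, 1.1 and 1.5].

- **Bernstein.** Let $S_l$ be independent centered symmetric $d\times d$ matrices with $\mathbb ES_l^k\preceq\frac{k!}2B^{k-2}V_l$ for all $k\ge2$. Then $\mathbb P(\lambda_{\max}(\sum S_l)\ge x)\le d\exp\{-x^2/(2\|\sum V_l\|+2Bx)\}$.
- **Chernoff.** Let $S_l$ be independent positive semidefinite matrices of order at most $d$, with $\|S_l\|\le B$ and $\sum\mathbb ES_l=qI$. Then $\mathbb P(\lambda_{\min}(\sum S_l)\le q/2)\le de^{-q/(8B)}$.
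- **Gaussian series.** Let $\gamma$ have independent standard Gaussian entries on a fixed set with at most $B$ cells per row and column, and zeros elsewhere. Then $\mathbb P(\|\gamma\|\ge x)\le de^{-x^2/(2B)}$.

*Proof of Lemma 1.* Apply the Bernstein bound to the symmetric dilations of the individual entries of $\Xi$. Here $B\le C$ and $\|\sum V_l\|\le C\beta$. Apply its scalar version to each $\pm\langle\Xi,U_k^\circ\rangle$, whose variance term is at most $C\bar\pi u$. Since $\beta\ge\ell$, we get

$$\mathbb P(\mathsf D(\Xi)>Cx)\le(d+2N)e^{-\ell x}\le2e^{\ell(1-x)},\qquad x\ge1.$$

Both claims follow. □

*Proof of Lemma 2.* Part (i) and the cell counts in (ii) follow from the scalar Bernstein inequality, (10) and a union bound.

The additive matrices on $[\![m_1]\!]\times J_\tau$ form a space of dimension at most $d$. The orthogonal projector onto this space has diagonal entries at most

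$$1/m_1+1/|J_\tau|\le2\Gamma/m.\tag{15}$$

On this space, $B\mapsto\|B\|_{E'_\sigma}^2$ is a sum of independent non-negative quadratic forms of norm at most $2\Gamma/m$, and its mean is $q\|B\|_F^2$. By the Chernoff bound, (11) fails with probability at most $de^{-n/16}$. There are at most $d^2$ strata, so (10) completes the proof. □

## B Proof of Lemma 3

Let $F(A)=\min_{\nu\in\mathcal V}\|A+\nu\|_{E'}^2$. Its square root is a seminorm bounded by $\|\cdot\|_{E'}$. The probability bounds below are unconditional, and we intersect their events with that of Lemma 2.

**Step 1: a fixed matrix.** Let $A=A^\circ$ with $\|A\|_\infty\le b$, and let $v>0$. By Bernstein's inequality, with probability at least $1-2e^{-v}$,

$$\big|\|A\|_{E'}^2-p'\|A\|_F^2\big|\le\frac{p'}2\|A\|_F^2+Cv.\tag{16}$$

Let $S_{\sigma i}$ and $S'_{\sigma j}$ be the row and column sums of $A$ over $E'_\sigma$. Expand $\|A+\nu\|_{E'}^2$, apply (11), and minimize over $\mathsf a$ and $\mathsf b$. This gives

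$$F(A)\ge\|A\|_{E'}^2-2\sum_{\sigma,i}\frac{S_{\sigma i}^2}{n_\sigma}-2\sum_{\sigma,j}\frac{(S'_{\sigma j})^2}{n'}.\tag{17}$$

Let $\eta=1/(96b)$ and fix signs $\epsilon_{\sigma i}$. Independence of the cells gives

$$\mathbb E\exp\Big(\eta\sum_{\sigma,i}\epsilon_{\sigma i}S_{\sigma i}\Big)=\prod_{\tau\ge1}\ \prod_{i,\ j\in J_\tau}\Big\{1+q\sum_z\big(e^{\eta\epsilon_{(\tau,z)i}A_{ij}}-1\big)\Big\}\le\exp\big(\eta^2p'\|A\|_F^2\big).$$

Here we used $1+x\le e^x$, and $e^x-1\le x+x^2$ for $|x|\le1$. The linear terms cancel because the rows of $A$ sum to zero within each block.

Average over the signs and apply Markov's inequality. With probability at least $1-e^{-v}$,

$$\sum_{\sigma,i}\log\cosh(\eta S_{\sigma i})\le\eta^2p'\|A\|_F^2+v .$$

Lemma 2 gives $|S_{\sigma i}|\le2bn_\sigma$, and (10) gives $2b\eta n_\sigma\ge1$. Since $\log\cosh x\ge\min(x^2,|x|)/3$, it follows that

$$S_{\sigma i}^2/n_\sigma\le(6b/\eta)\log\cosh(\eta S_{\sigma i}).$$

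The first sum in (17) is therefore at most $p'\|A\|_F^2/16+Cv$. The second sum obeys the same bound, because the columns of $A$ in the blocks also sum to zero. Hence, outside an event of probability $4e^{-v}$, we have (16) and

$$F(A)\ge\frac{p'}4\|A\|_F^2-Cv.\tag{18}$$

**Step 2: a net.** Fix $R\ge\ell$. For a full standard Gaussian matrix $\gamma$,

$$\mathbb E\sup_{A\in\mathcal C(R)}\langle\gamma,A\rangle\le R\,\mathbb E\mathsf D(\gamma)\le CR\Big(\frac{\sqrt M}{\lambda_1^*}+\frac{\sqrt{u\ell}}{\lambda_2^*}\Big)\le\frac{CR}{\sqrt p}.$$

Sudakov's inequality bounds the log-cardinality of a $\delta$-separated set by an absolute constant times its squared Gaussian width over $\delta^2$ [Ledoux and Talagrand, 1991, Theorem 3.18]. So $\mathcal C(R)$ contains a Frobenius net of radius $\sqrt{R/p}$ with at most $e^{CR}$ points. We apply Step 1 to each point, with $v$ a large multiple of $R$.

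**Step 3: the residuals.** Let $\mathcal B$ be the set of differences of two elements of $\mathcal C(R)$ that have norm at most $\sqrt{R/p}$. Let $V=\sup_{B\in\mathcal B}\|B\|_{E'}^2$. Let $\Xi$ have independent random signs on $E'$ and zeros elsewhere. The square function is $4b$-Lipschitz on $[-2b,2b]$. Symmetrization, the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12] and Lemma 1 thus give

$$\mathbb EV\le R+CbR\,\mathbb E\mathsf D(\Xi)\le CR .$$

The variable $V/(4b^2)$ is a supremum of sums of independent terms in $[0,1]$, so it is self-bounding. Therefore $V\le2\mathbb EV+Cv\le CR$ with probability at least $1-e^{-v}$ [Boucheron et al., 2013, Theorem 6.12].

For $A\in\mathcal C(R)$ with nearest net point $A'$, (18) and (16) now yield

$$F(A)\ge\tfrac12F(A')-V\ge cp\|A\|_F^2-CR,\qquad\|A\|_{E'}^2\le Cp\|A\|_F^2+CR .$$

The failure probability is at most $e^{-v_0R}$, with $v_0$ as large as we wish. A union bound over $R=2^l\ell$, $l\ge0$, extends both inequalities to all $R\ge0$, with $R+\ell$ in place of $R$. The lemma follows from $F(A)\le\|A+\nu\|_E^2$ and $\|\nu\|_{E'}\le\|A+\nu\|_E+\|A\|_{E'}$. □

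## C Proof of Lemma 4

On $J_0$ we take $\bar\theta=X^0$. In a block, the density of an observed value is proportional to $\psi_i(y)\phi_j(y)h_j(y)e^{yX^0_{ij}}$.

In a discrete block, the log-odds are thus exactly $X^0_{ij}$ plus a row term and a column term. We take $\bar\theta=\vartheta$ there, so that $\mu=0$. There are at most $\Gamma$ blocks, so it suffices to treat one numeric block $J$.

Let $I_z=[(z-1)/K,z/K)$, and write $\operatorname{osc}$ for the supremum minus the infimum. Set

$$o_{iz}=\operatorname{osc}_{I_z}\log\psi_i+\operatorname{osc}_{1+I_z}\log\psi_i+2(1+æ)a/K .$$

The odds given label $z$ are the ratio of the integrals of the density over $1+I_z$ and over $I_z$. In each integral, freeze $\psi_i(y)e^{yX^0_{ij}}$ at the left endpoint. We obtain

$$\vartheta_{ijz}=X^0_{ij}+\log\frac{\psi_i(1+(z-1)/K)}{\psi_i((z-1)/K)}+\log\frac{\int_{1+I_z}\phi_jh_j}{\int_{I_z}\phi_jh_j}+\eta_{ijz},\qquad|\eta_{ijz}|\le o_{iz}.\tag{19}$$

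The function $\phi_jh_j$ is integrated exactly, which is why it needs no smoothness.

**Case H5(a).** Take $\bar\theta=\vartheta-\eta$. Then $|\mu_e|\le C/K$. Lemma 2(i) gives $|E|\le Cm\beta$, so $\|\mu\|_E^2\le Cm\beta/K^2\le C\Phi$. The Cauchy–Schwarz inequality proves the lemma.

**Case H5(b).** Now we know only that $\sum_zo_{iz}\le C$ for each $i$. Fix $z$. Define $\bar\theta_{ijz}=\vartheta_{ijz}-\eta_{ijz}+\mathsf a_i+\mathsf b_j$, where $(\mathsf a,\mathsf b)$ minimizes

$$\sum_{i,\ j\in J}q_{ijz}\big\{G(\bar\theta_{ijz})-G'(\vartheta_{ijz})\bar\theta_{ijz}\big\}.$$

A minimizer exists by strong convexity in $\bar\theta$, and it is deterministic. With $\mu_{ijz}=G'(\vartheta_{ijz})-G'(\bar\theta_{ijz})$, the first-order conditions read

$$\sum_jq_{ijz}\mu_{ijz}=0\ \text{ for all }i,\qquad\sum_iq_{ijz}\mu_{ijz}=0\ \text{ for all }j.\tag{20}$$

By the mean value theorem, $q_{ijz}\mu_{ijz}=w_{ij}(\eta_{ijz}-\mathsf a_i-\mathsf b_j)$. By (9), $\bar\pi\le\Gamma p$ and the bounds on $G''$, the weights satisfy $cq\le w_{ij}\le Cq$. Normalize $w$ by rows and by columns to obtain stochastic matrices $\mathsf P$ and $\mathsf Q$. Then (20) becomes

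$$\mathsf a_i=\sum_j\mathsf P_{ij}(\eta_{ijz}-\mathsf b_j),\qquad\mathsf b_j=\sum_i\mathsf Q_{ji}(\eta_{ijz}-\mathsf a_i).$$

Let $\bar o_z=m_1^{-1}\sum_io_{iz}$. Since $\mathsf Q_{ji}\le C/m_1$, substitution gives $\|\mathsf b-\mathsf{QP}\mathsf b\|_\infty\le C\bar o_z$. The entries of $\mathsf{QP}$ are at least $c/|J|$, so this matrix contracts oscillations by a factor $1-c$. Hence $\operatorname{osc}(\mathsf b)\le C\bar o_z$, and $|\mathsf a_i+\mathsf b_j|\le o_{iz}+\operatorname{osc}(\mathsf b)$. With $\tilde o_{iz}=o_{iz}+\bar o_z$, we conclude that

$$|\mu_{ijz}|\le C\tilde o_{iz},\qquad\sum_z\tilde o_{iz}\le C,\qquad\sum_z\tilde o_{iz}^2\le C.\tag{21}$$

We first bound $\langle\mu,A\rangle$. The matrix $\mu$ has independent bounded entries, and entry $(i,j)$ is non-zero with probability at most $\pi_{ij}$. Lemma 1 therefore gives $\mathsf D(\mu-\mathbb E\mu)\le C$ w.h.p. By (21), $|\mathbb E\mu_{ij}|\le Cp/K$, so $\|\mathbb E\mu\|_F^2\le CpM\ell$. Thus

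$$|\langle\mu,A\rangle|\le C\sqrt{\Phi p}\,\|A\|_F+CR.\tag{22}$$

We next bound $\langle\mu,\nu\rangle$. Let $S_{zi}$ and $S'_{zj}$ be the row and column sums of $\mu$ over the cells of $E$ in the stratum $\sigma$ with label $z$. Each is a sum of independent terms, and each has mean zero by (20). Bernstein's inequality, (10) and (21) give, w.h.p. and for all indices,

$$S_{zi}^2\le Cn_\sigma\ell\,\tilde o_{iz}^2,\qquad(S'_{zj})^2\le C\Big(q\ell\sum_i\tilde o_{iz}^2+\ell^2\Big).$$

Summing these bounds,

$$\sum_{z,i}\frac{S_{zi}^2}{n_\sigma}+\sum_{z,j}\frac{(S'_{zj})^2}{n'}\le C\Big(m_1\ell+m_2\ell+\frac{Km_2\ell^2}{n}\Big)\le C\Phi .$$

The Cauchy–Schwarz inequality and (11) now give $|\langle\mu,\nu\rangle|\le C\sqrt\Phi\,\|\nu\|_{E'}$. Together with (22), this proves the lemma. □

## D Proof of Lemma 5

On $J_0$ we have $\nu^*=0$. By H3, $\mathbb E\exp\{x(W_{ij}-\mathbb EW_{ij})\}\le e^{\Gamma x^2/2}$ for $|x|\le1/\Gamma$. Lemma 1 therefore applies to this part of $\xi$. Since $\mathsf D$ is a norm, it remains to treat the cells of the blocks, where $|\xi_e|\le1$.

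Condition on $E$, the labels and the thinning, and assume the event of Lemma 2. Let $P$ be the orthogonal projector onto $H^{1/2}\mathcal V$. Then

$$\nu^*=H^{-1/2}PH^{-1/2}\xi,\qquad\xi-H\nu^*=\mathsf T\xi,\qquad\mathsf T=H^{1/2}(I-P)H^{-1/2}.$$

The diagonal entries of $H$ lie in $[c,1/4]$, so $\|\mathsf T\|\le C$.

**The projected noise.** In the convex order, a centered variable in $[-1,1]$ is dominated by a random sign, and a random sign is dominated by $\sqrt{\pi/2}$ times a standard Gaussian. Let $\gamma$ be standard Gaussian on the cells under consideration. Then $\|\mathsf T\|\gamma$ has the law of $\mathsf T\gamma$ plus an independent centered Gaussian vector. Jensen's inequality gives, for every $k\ge1$,

$$\mathbb E\,\mathsf D(\mathsf T\xi)^k\le C^k\,\mathbb E\,\mathsf D(\gamma)^k .$$

Lemma 2(i), the Gaussian series bound and the scalar Gaussian tail imply $\mathbb P(\mathsf D(\gamma)>Cx)\le2e^{\ell(1-x^2)}$. For $k=v_0\ell$ with $v_0\ge1$ fixed, it follows that $\mathbb E\,\mathsf D(\gamma)^k\le C^k$. Markov's inequality then gives $\mathsf D(\mathsf T\xi)\le C$ with probability at least $1-e^{-v_0\ell}$.

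**The fourth moments.** By (15) and (11), every $\nu\in\mathcal V$ satisfies $\nu_e^2\le(4/n)\|\nu\|_E^2$ for all $e\in E$. Hence

$$P_{ee}=\sup_{\nu\in\mathcal V\setminus\{0\}}\frac{H_{ee}\nu_e^2}{\langle\nu,H\nu\rangle}\le\frac Cn,\qquad\sum_eP_{ee}=\dim\mathcal V\le CKM .$$

Each $\nu_e^*$ is a linear form in $\xi$ whose squared coefficients sum to at most $CP_{ee}$. By Hoeffding's inequality and a union bound, w.h.p. $(\nu_e^*)^2\le C\ell P_{ee}$ for all $e$. Using (10),

$$\sum_e(\nu_e^*)^4\le C\ell^2\sum_eP_{ee}^2\le\frac{C\ell^2KM}{n}\le CM\ell .\qquad\square$$
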